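# The Concatenated Batch Buys Only a Logarithm: Near-Tight Dimension-Free Round Complexity of Nonconvex Split Federated Learning on IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), the server-side layers are trained on the concatenated batches of all devices. Each copy of the client-side layers sees one batch and is aggregated only every $I$ rounds. We determine how much the concatenation is worth for smooth nonconvex losses, IID data, arbitrary batch sizes and a bounded-variance gradient oracle. We prove dimension-free upper and lower bounds on the number of training rounds. They match up to a doubly logarithmic term, provided the client-side variance $\sigma_c^2$ is positive and training needs at least logarithmically many descent steps. The lower bound covers every randomized protocol, even with side messages of length sublinear in the dimension. If $\sigma^2$ is the total variance, the largest possible speedup over unsplit federated learning is of order $\log(2+\sigma^2/\sigma_c^2)$, up to the same term. For $\sigma_c=0$, the speedup can instead be linear in the number of devices.

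## I. Introduction

Federated learning (FL) [2] trains a whole model on every device, and split learning [3] moves most layers to a server. SFL [4] combines the two. The server-side sub-model is synchronized in every round, and the client-side sub-models are synchronized every $I$ rounds.

Lin *et al.* [1] proposed HASFL, which gives each of $N$ devices its own batch size (BS) $b_i$ and model splitting (MS). Consider a $\beta$-smooth loss with initial gap $\Delta$. With a tuned learning rate, their bound gives $\mathbb E\|\nabla f\|^2\le\varepsilon$ within

$$O\left(\frac{\beta\Delta}{\varepsilon}\Big[1+\frac{\sigma^2}{N^2\varepsilon}\sum_i\frac1{b_i}+\mathbb 1_{\{I>1\}}\frac{IG_c}{\sqrt\varepsilon}\Big]\right)\tag{1}$$

rounds. Here $G_c^2$ bounds the client-side second moment, and $\sigma^2=\sigma_c^2+\sigma_s^2$ is the sum of the client-side and server-side variances.

They also point out that the server side effectively trains on the total batch $B=\sum_i b_i$, while the client side trains on local batches. Yet (1) treats the two variances alike, which suggests room for a large improvement. On IID data, one might hope to divide $\sigma_s^2$ by $B$ and only $\sigma_c^2$ by a local BS, whatever the value of $I$. A shallow cut would then make aggregation nearly unnecessary.

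We show that this hope fails, and we find what can be gained instead. Order the devices so that $b_1\ge\dots\ge b_N$, and put

$$B_n=\sum_{i\le n}b_i,\qquad \Lambda_1=\infty,\qquad \Lambda_n=\log\Big(2+\frac{Ib_n\varepsilon}{\sigma_c^2}\Big)\ \ (n\ge2),\qquad \ell=\log\log(4BI).$$

Throughout, $N\ge2$, $\log$ has base 2, and $c,C$ are positive absolute constants that may change between occurrences. Suppose that $\sigma_c>0$ and $\beta\Delta/\varepsilon\ge C(\Lambda_2+\ell)$. We prove that the dimension-free minimax number of rounds $R^*$ on IID data satisfies

$$c\min_{n}\Big[1+\frac{\sigma^2}{B_n\varepsilon}+\frac{I}{\Lambda_n+\ell}\Big]\ \le\ \frac{R^*}{\beta\Delta/\varepsilon}\ \le\ C\min_{n}\Big[1+\frac{\sigma^2}{B_n\varepsilon}+\frac{I}{\Lambda_n}\Big].\tag{2}$$

Our contributions are the following.

- We attain the upper bound in (2) with a simple variant of HASFL that needs no second-moment bound.
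- We prove the lower bound for all randomized protocols. The hard loss repeatedly takes tensor squares, so that slight client-side noise drives devices to nearly orthogonal states. Their server-side gradients then cannot be pooled.
- We deduce that MS improves on FL by at most a factor $O(\log(2+\sigma^2/\sigma_c^2)+\ell)$, and that the logarithm is attained.

Section II reviews related work, and Section III describes the framework. Section IV proves the upper bound. Section V formulates the minimax problem, and Section VI proves the lower bound. Section VII compares SFL with FL, and Section VIII concludes.

## II. Related Work

Convergence guarantees for SFL are given in [5], and [6], [7] add the effect of MS. HASFL [1] extends these to unequal BSs, and we take the separate client-side and server-side variances from its layer-wise assumption. These works analyze particular algorithms and allow non-IID data. HO-SFL [8] synchronizes devices with a few scalars per round. Our model permits side messages of this kind.

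The closest lower bounds concern unsplit models. Woodworth *et al.* [9] show that, with intermittent communication, the better of minibatch and single-machine training is optimal for convex losses up to logarithmic factors. Woodworth [10] gives the nonconvex counterpart. Tyurin [11] proves a similar dichotomy for zero-respecting methods with random sparsification. These results do not settle SFL with $\sigma_c\ll\sigma_s$. A hard instance placed on the client side can use only the variance $\sigma_c^2$, and one placed on the server side is unaffected by $I$. Our instance couples the two sides, so that infrequent client-side aggregation prevents the averaging of server-side noise.

We borrow several tools. Gated chains, random embeddings and soft projections come from Carmon *et al.* [12]. Hiding part of a gradient behind a rare event comes from Arjevani *et al.* [13], and per-machine span conditions come from [14]. Our upper bound uses sample-weighted averaging, as in Rennala SGD [15], and the standard expansion bound for a gradient step [16]. The divergence of independent runs is studied for convex problems in [17].

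## III. The SFL Framework

### A. System Model

The model is $w=(u,v)\in\mathbb R^D\times\mathbb R^D$. The block $u$ contains the layers aggregated every $I$ rounds, which in [1] are those up to the deepest cut. The block $v$ is the common server-side sub-model. The cut and the BSs are fixed.

All devices have the same loss $f$ and the same stochastic gradient oracle $g(w;\xi)=(g_c,g_s)$. Each sample is used once. We do not require $g(\cdot;\xi)$ to be a gradient field for fixed $\xi$, a property that the proof of (1) does not use either.

### B. Training Procedure

A *protocol* specifies the following steps for each $D$. All decisions are arbitrary measurable functions of shared random coins and the information available.

*a1) Queries.* In each round, device $i$ processes $b_i$ samples. For each of them, the device chooses $u$ and the server chooses $v$, using what they knew at the start of the round.

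*a2) Feedback.* For each query, a fresh $\xi$ is drawn. The device receives $g_c(u,v;\xi)$ and the server receives $g_s(u,v;\xi)$.

*a3) Side message.* A message of $o(D)$ bits is broadcast. It may depend on everything that any party has seen.

*b) Aggregation.* After every $I$-th round, all parties pool all their information.

After $R$ rounds, the output $\hat w$ is computed from the information of all parties.

## IV. Convergence Analysis

**Assumption 1 (Smoothness).** *The gradient of $f$ is $\beta$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2 (Variances).** *For every $w$, we have $\mathbb Eg=\nabla f$, $\mathbb E\|g_c-\nabla_uf\|^2\le\sigma_c^2$ and $\mathbb E\|g_s-\nabla_vf\|^2\le\sigma_s^2$.*

**Algorithm 1** (parameters $n,m,K,J$). Use devices $1,\dots,n$ with weights $p_i=b_i/B_n$, and start from zero. Repeat the following step $J$ times.

1. Hold the models fixed for $m$ rounds. Let $\hat g_i$ be the mean of the $mb_i$ gradients at $(u_i,v)$.
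2. Set $u_i\leftarrow u_i-\hat g_{c,i}/\beta$ and $v\leftarrow v-\sum_ip_i\hat g_{s,i}/\beta$.
3. After every $K$ steps, wait for the next aggregation and replace each $u_i$ by $\bar u=\sum_ip_iu_i$.

Output the value of $\bar w=(\bar u,v)$ at the start of a uniformly random step.

**Lemma 1.** *Under Assumptions 1 and 2, at the start of every step, $X=\sum_ip_i\|u_i-\bar u\|^2$ satisfies*

$$\mathbb EX\le\frac{(4^{K-1}-1)(n-1)\sigma_c^2}{3\beta^2mB_n}.$$

*Proof.* We have $X=\frac12\sum_{i,l}p_ip_l\|u_i-u_l\|^2$, and the map $u\mapsto u-\nabla_uf(u,v)/\beta$ is 2-Lipschitz. The noises are independent and centered. Hence the value $X'$ after an update satisfies

$$\mathbb EX'\le4\,\mathbb EX+\sum_ip_i(1-p_i)\frac{\sigma_c^2}{\beta^2mb_i}=4\,\mathbb EX+\frac{(n-1)\sigma_c^2}{\beta^2mB_n}.$$

Iterate this at most $K-1$ times from $X=0$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

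$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\beta\Delta}{J}+\frac{\sigma^2}{mB_n}+\frac{(4^{K-1}-1)(n-1)\sigma_c^2}{3mB_n}.\tag{3}$$

*Proof.* A step moves $\bar w$ by $-\beta^{-1}\sum_ip_i\hat g_i$. Given the past, this sum has mean $\bar g=\sum_ip_i\nabla f(u_i,v)$ and variance at most $\sigma^2/(mB_n)$. By smoothness, the conditional expected decrease of $f(\bar w)$ is at least

$$\frac1{2\beta}\Big(\|\nabla f(\bar w)\|^2-\|\nabla f(\bar w)-\bar g\|^2-\frac{\sigma^2}{mB_n}\Big).$$

Jensen's inequality gives $\|\nabla f(\bar w)-\bar g\|^2\le\beta^2X$. Apply Lemma 1 and sum over the steps. ∎

**Corollary 1.** *Under Assumptions 1 and 2 with $\beta\Delta\ge\varepsilon$, the upper bound in (2) holds. For $\sigma_c=0$, it holds with every $\Lambda_n=\infty$.*

*Proof.* Take $J=\lceil6\beta\Delta/\varepsilon\rceil$ and $m_0=\lfloor3\sigma^2/(B_n\varepsilon)\rfloor+1$. For $m\ge m_0$, the first two terms of (3) are each at most $\varepsilon/3$.

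If $n=1$ or $\sigma_c=0$, take $m=m_0$ and $K>J$. Otherwise, if $m_0>I$, take $K=1$ and round $m_0$ up to a multiple $m$ of $I$. In both cases the third term vanishes, and a step costs at most $2m_0$ rounds.

In the remaining case, put

$$\nu=Ib_n\varepsilon/\sigma_c^2,\quad K_0=\max\{1,\lfloor\log_8\nu\rfloor\},\quad K=\min\{K_0,\lfloor I/m_0\rfloor\},\quad m=\lfloor I/K\rfloor.$$

Then $m\ge\max\{m_0,I/(2K)\}$. The third term vanishes if $K=1$. If $K\ge2$, it is at most $2K4^{K-1}\varepsilon/(3\nu)\le\varepsilon/3$, because $B_n\ge nb_n$ and $8^K\le\nu$. A step costs on average at most $I/K\le2m_0+I/K_0$ rounds, and $K_0\ge\Lambda_n/7$. ∎

**Insight 1.** The distance between client-side copies at most doubles per step, apart from new noise. The server can therefore pool their gradients for about $\Lambda_n$ full steps between aggregations. The rest of the paper shows that no protocol can do so for much longer.

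## V. Problem Formulation

Fix $\beta,\Delta,\sigma_c,\sigma_s,\varepsilon,I$ and the BSs. Let $R^*$ be the least $R$ for which some $R$-round protocol achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon$ for every $D$ and every instance satisfying Assumptions 1 and 2.

We bound $R^*$ through a restricted problem. Fix an instance and a sequence of $BR$ samples. A *span run* is any sequence of queries, followed by an output, with three properties.

- Each device's query lies in the span of its own earlier client-side gradients and all client-side gradients from before the last aggregation.
- Each server query lies in the span of all earlier server-side gradients.
- Each side of the output lies in the span of all gradients on that side.

Here "earlier" means from an earlier round. The coefficients are unrestricted and may depend on the instance and on all samples. We first bound span runs, and then reduce arbitrary protocols to them.

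## VI. Solution Approach

The hard loss is a chain of stages. The first half of a stage separates the devices by repeated tensor squaring. The second half contains server-side tasks whose answers depend on the state of the device.

### A. The Hard Loss

Fix integers $k\ge0$, $S\ge2$ and $d\ge1$. There are $T=(2k+1)S$ *levels*, grouped into $S$ *stages* of $2k+1$ consecutive levels. Let $h(j)\in\{0,\dots,2k\}$ be the position of level $j$ in its stage. Call $j$ a *source* if $h(j)=0$, and *coupled* if $h(j)>k$.

Let $\mathcal H_0=\mathbb R^{1+d}$ have orthonormal basis $e_0,\dots,e_d$. Let $\mathcal H_{h+1}=\mathcal H_h\otimes\mathcal H_h$, viewed as a space of matrices with the Frobenius norm. Level $j$ has a client block $u_j\in\mathcal H_{h(j)}$. A coupled level also has a server block $v_j\in\mathcal H_{h(j)+1}\oplus\mathbb R^d$. We write $M_j$ for the matrix part of $v_j$, and $e'_1,\dots,e'_d$ for the standard basis of the second summand.

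Let $\mathcal K_0$ be the ray through $e_0$. For $h\ge1$, let $\mathcal K_h\subset\mathcal H_h$ be the cone of symmetric positive semidefinite matrices. For $u\in\mathcal H_h$, let $u^+$ be its projection onto $\mathcal K_h$, and put $u^-=u^+-u$. Then $u^+\perp u^-$, and both have nonnegative inner product with every element of $\mathcal K_h$.

Write $\hat u=u/\|u\|$, with $\hat0=0$, and define

$$\varphi(x)=\sqrt{1+\|x\|^2},\qquad z(u)=\frac{\|u^+\|^2}{1+\|u^-\|^2},\qquad 
\psi(z)=\begin{cases}0,&z\le1,\\3(z-1)^2,&1\le z\le2,\\6-3(3-z)^2,&2\le z\le3,\\6,&z\ge3.\end{cases}$$

Put $a_j=\psi(z(u_j))$ and $Q_j=a_j\,\hat u_j\otimes\hat u_j$. On coupled levels, put

$$y_j=2\langle v_j,Q_j\rangle-\|v_j\|^2=a_j^2-\|v_j-Q_j\|^2,\qquad\pi_j=\psi(y_j).$$

On other levels, put $\pi_j=1$. The *targets* are $\mu_1=3e_0$ and

$$\mu_{j+1}=\begin{cases}\pi_ja_je_0,&\text{if }j+1\text{ is a source},\\ \pi_jQ_j,&\text{otherwise}.\end{cases}$$

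For an absolute constant $A$ chosen below, the loss is

$$\Phi=\sum_{j=1}^T\big[\varphi(u_j-\mu_j)-Aa_j\big]+\sum_{j\text{ coupled}}\big[\varphi(v_j-Q_j)-6\pi_j\big].$$

**Lemma 2.** *There are absolute constants $A$ and $C_0\ge3$ for which the following hold.*

*(a) $\Phi$ is $C$-smooth and $\Phi(0)-\inf\Phi\le CT$. Every block $x$ satisfies $\|\nabla_x\Phi\|\le C$ and $\langle\nabla_x\Phi,x\rangle\ge-C$.*

*(b) The gradients have the form*

$$\nabla_{v_j}\Phi=\gamma_j(v_j-Q_j),\qquad\nabla_{u_j}\Phi=X_j+X'_j-L_j\hat u_j,\tag{4}$$

*where $\gamma_j,X'_j,L_j$ are continuous and bounded in norm by $C_0$, and:*

- *$X_j\in\operatorname{span}\{u_j,(u_{j+1}+u_{j+1}^\top)u_j\}$, with the second vector omitted if $h(j)=2k$;*
- *$X'_j\in\operatorname{span}\{\mu_j,u_j^+\}$;*
- *$L_j$ is a multiple of $M_j+M_j^\top$, and is zero unless $j$ is coupled and $a_j>0$.*

*(c) If $\|u_T\|<1$, then $\|\nabla\Phi\|\ge1/80$.*

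*Proof.* We start with regularity. Projection onto a convex cone is 1-Lipschitz, and

$$\nabla z=\frac{2(u^++zu^-)}{1+\|u^-\|^2}.\tag{5}$$

On $\{1\le z\le3\}$, we have $1+\|u^-\|^2\le\|u\|^2\le4(1+\|u^-\|^2)$. There $\nabla z$ has norm $O(1/\|u\|)$ and bounded local Lipschitz constant. Also $a_j=0$ when $\|u_j\|\le1$. Hence $a_j$ and $Q_j$ are bounded, and their derivatives are $C$-Lipschitz with norm at most $C/(1+\|u_j\|)$.

The function $\pi_j$ on a coupled level vanishes for $\|v_j\|>12$. So $\pi_j$ and $\mu_j$ are also bounded, with bounded Lipschitz derivatives. Each term of $\Phi$ involves at most three blocks, and each block occurs in $O(1)$ terms. Since $\varphi\ge1$ has bounded gradient and Hessian, this gives the bounds on smoothness, gap and block gradients.

For (b), differentiation in $v_j$ gives (4) with

$$\gamma_j=\frac1{\varphi(v_j-Q_j)}+2\psi'(y_j)\Big(6-\frac{\partial\varphi(u_{j+1}-\mu_{j+1})}{\partial\pi_j}\Big).$$

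The partial derivative has absolute value at most 6, and is absent for $j=T$. Thus $1/\varphi(v_j-Q_j)\le\gamma_j\le C/(1+\|v_j\|)$.

For a fixed matrix $W$,

$$\nabla_{u_j}\langle W,Q_j\rangle=\langle W,\hat u_j\otimes\hat u_j\rangle\nabla a_j+\frac{a_j}{\|u_j\|}(\mathrm{Id}-\hat u_j\hat u_j^\top)(W+W^\top)\hat u_j.$$

The matrix $W=\partial\Phi/\partial Q_j$ is bounded. It is the sum of a multiple of $Q_j$, a multiple of $u_{j+1}$ if $h(j)<2k$, and $-\gamma_jM_j$ if $j$ is coupled. Substitute (5) and $u^-=u^+-u$. Collecting the multiples of $\mu_j$ and $u_j^+$ in $X'_j$ proves (b), with $L_j=\gamma_ja_j(M_j+M_j^\top)/\|u_j\|$.

For the last claim of (a), note that $\langle\nabla\varphi(u_j-\mu_j),u_j\rangle\ge-\|\mu_j\|$. The rest of $\nabla_{u_j}\Phi$ has norm at most $C/(1+\|u_j\|)$. For server blocks, $\gamma_j\langle v_j-Q_j,v_j\rangle\ge-\gamma_j\|Q_j\|^2/4$.

For (c), let $j<T$ be the last level with $z(u_j)\ge2$, or $j=0$ if there is none. If $j$ is coupled and $y_j<2$, then $\|v_j-Q_j\|^2>7$, so $\|\nabla_{v_j}\Phi\|\ge\sqrt{7/8}$.

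Otherwise $\mu=\mu_{j+1}$ lies in the cone and $3\le\|\mu\|\le36$. Write $u=u_{j+1}$ and $a=a_{j+1}$, so that $z(u)<2$, and put

$$q=\frac{\mu-u}{\varphi(u-\mu)}+A\nabla a.$$

We claim that $\|q\|\ge1/40$. Choose a unit vector $x$ as follows.

- If $\|u^-\|\ge1$, take $x=u^-/\|u^-\|$. Then $\langle\mu-u,x\rangle\ge\|u^-\|$ and $\varphi(u-\mu)\le37+\sqrt5\|u^-\|\le40\|u^-\|$.
- If $\|u^-\|<1$, take $x=\mu/\|\mu\|$. Then $\|u^+\|<2$, so $\langle\mu-u,x\rangle\ge1$ and $\varphi(u-\mu)\le40$.

In both cases $\langle\nabla a,x\rangle\ge0$ by (5), which proves the claim. It follows that $A\|\nabla a\|\le\|q\|+1\le41\|q\|$.

For $1\le z<2$, we have $\|\nabla z\|\ge2/\|u\|$ and $\psi\le\psi'$, so $a/\|u\|\le\|\nabla a\|$. The remaining terms of $\Phi$ depend on $u$ only through $a$ and $Q_{j+1}$, with partial derivatives bounded independently of $A$. Therefore $\|\nabla_u\Phi+q\|\le C_1\|\nabla a\|$, with $C_1$ independent of $A$. Taking $A=82C_1$ gives $\|\nabla_u\Phi\|\ge\|q\|/2\ge1/80$. ∎

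### B. The Stochastic Gradients

To keep the variance independent of $T$, we use *damping*. Given an ordered family of continuous fields $x_j$ of norm at most $\theta$, put

$$\tilde x_j=x_j\prod_{l>j}(1-\|x_l\|/\theta).$$

These fields are continuous, and $\sum_j\|\tilde x_j\|\le\theta$ by telescoping. Moreover, $\tilde x_j=x_j$ wherever all later fields vanish.

Fix $\delta_c,\delta_s>0$. A sample is a triple $\xi=(\iota,s,\zeta)$ of independent variables. The index $\iota$ is uniform on $\{1,\dots,d\}$, the sign $s$ is uniform, and $\zeta$ is Bernoulli with mean $1/(BI)$. The oracle $G=(G_c,G_s)$ adds three noises to $\nabla\Phi$. The last two are absent if $k=0$.

*1) Source noise.* At a source, $X'_j=\kappa_je_0$ for a scalar $\kappa_j$. Damp the family $(\kappa_j)$, and add $\tilde\kappa_j\delta_cse_\iota$ to block $u_j$.

*2) Server noise.* Damp the family $\kappa'_j=\gamma_ja_j$ over the coupled levels, and add $-\tilde\kappa'_j\delta_sse'_\iota$ to block $v_j$.

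*3) Masking noise.* The term $L_j\hat u_j$ can carry a faint copy of one device's state to another device. This noise hides that copy. Put

$$\lambda=\frac{\delta_c}{3C_0BI\sqrt k},\qquad\chi(t)=\operatorname{sign}(t)(|t|-\lambda)_+.$$

In $\mathcal H_h$, let $E=e_0^{\otimes2^h}$, and let $P$ be the projection onto $E^\perp$. For $x\in\mathcal H_h$ and $1\le\iota\le d$, let $\|x\|_\iota$ be the norm of the part of $x$ on basis tensors that contain $e_\iota$.

Define $\mathcal T(x)$ by multiplying the coefficient of each basis tensor by

$$\prod_\iota\min\Big\{1,\Big(\frac{\|x\|_\iota}{C_0\lambda}-1\Big)_+\Big\},$$

where $\iota\ge1$ ranges over the indices in that tensor. This map is continuous. It deletes all tensors containing an index with $\|x\|_\iota\le C_0\lambda$. It changes only tensors containing an index with $\|x\|_\iota<2C_0\lambda$. Thus, if at most $BI$ indices $\iota\ge1$ occur in $x$,

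$$\|x-\mathcal T(x)\|\le2C_0\lambda\sqrt{BI}.\tag{6}$$

On a coupled level, define $r_j$ by

$$L_j\hat u_j=L_jP\hat u_j+\chi(\langle\hat u_j,E\rangle)\,\mathcal T(L_jE)+r_j.\tag{7}$$

Stack the $k$ vectors $r_j$ of each stage, and project each stack onto the ball of radius $\delta_c/\sqrt{BI}$. Damp these stacks across stages, with that radius as $\theta$, and call the resulting blocks $\tilde r_j$. Add $(1-BI\zeta)\tilde r_j$ to block $u_j$.

All three noises are centered. The oracle is bounded and continuous in the query, and its sample space is finite. Its variances are at most $C\delta_c^2$ on the client side and $C\delta_s^2$ on the server side.

### C. Analysis of Span Runs

Take $d=4(BR)^2$. Call a sample sequence *good* if its indices are distinct and at most $4R/I$ samples have $\zeta=1$. By the union bound and Markov's inequality, this has probability at least $1-\frac18-\frac14=\frac58$. Fix a good sequence and any span run.

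Let $t_j$ be the first round in which some query has $\mu_j\ne0$, or $\infty$ if there is none. If a query vanishes on all levels $\ge j$ and has $\mu_j=0$, then its stochastic gradient also vanishes on those levels. By induction, gradients before round $t_j$ and queries through round $t_j$ vanish there. In particular, $t_{j+1}>t_j$ when $t_j$ is finite. An output with $u_T\ne0$ requires $t_T\le R$.

Consider a stage with source $j_0$ whose next source $j_1$ has $t_{j_1}\le R$. Its *window* consists of rounds $t_{j_0},\dots,t_{j_1}-1$. Call the stage *clean* if its window contains no multiple of $I$ and no sample with $\zeta=1$. Windows are disjoint, so at most $5R/I$ such stages are not clean. A clean window has fewer than $I$ rounds.

Now let $k\ge1$, fix $1\le n<N$, and assume

$$2^k\ge(1+\nu)\ln(1/\lambda),\qquad\nu=Ib_{n+1}/\delta_c^2.\tag{8}$$

Devices $1,\dots,n$ form group 0, and each device $i>n$ forms its own group $i$. For a clean stage, use the samples in its window to define

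$$V_0=\operatorname{span}\{e_0,\ e_\iota:\text{samples of group }0\},$$
$$V_i=\operatorname{span}\{e_0+\delta_cse_\iota:\text{samples of device }i\}\quad(i>n).$$

Write $V_i^h=V_i^{\otimes2^h}\subset\mathcal H_h$.

The spaces $PV_i^h$ are mutually orthogonal, since different groups have disjoint indices. If device $i>n$ has $n_i\le Ib_{n+1}$ samples in the window, the projection of $e_0$ onto $V_i$ has squared norm $n_i/(n_i+\delta_c^2)$. Hence, for $h>k$ and $i>n$,

$$\|\operatorname{proj}_{V_i^h}E\|\le(1+1/\nu)^{-2^k}\le\lambda,\tag{9}$$

by (8) and $\ln(1+1/\nu)\ge1/(1+\nu)$.

**Lemma 3.** *Assume (8), and let $j$ be a level of a clean stage. Through round $t_{j_1}$, every query of group $i$ has $u_j\in V_i^{h(j)}$. If $j$ is coupled, these queries also have $M_j\in\sum_{i'}V_{i'}^{h(j)}\otimes V_{i'}^{h(j)}$.*

*Proof.* Gradients from before the window vanish on this stage, and no aggregation occurs in the window. By induction, it suffices to show that a query in the window satisfying these inclusions returns a gradient satisfying them.

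For server blocks, this is immediate from (4), since the server noise has no matrix part.

Consider a query of group $i$ and a level at position $h$. We have $X_j\in V_i^h$. If $h\ge1$, then $\mu_j$ is a multiple of $u_{j-1}\otimes u_{j-1}$, and $u_j^+$ is the positive part of the symmetric part of $u_j$. Both lie in $V_i^{h-1}\otimes V_i^{h-1}$, so $X'_j\in V_i^h$.

During the window, all fields of later stages vanish. So the source noise is not damped, and at the source it turns $X'_j$ into $\kappa_j(e_0+\delta_cse_\iota)\in V_i$.

It remains to treat $L_j\hat u_j$. At most $BI$ indices occur in $L_jE$, so (6) gives

$$\|r_j\|\le C_0\lambda+2C_0\lambda\sqrt{BI}\le\delta_c/\sqrt{kBI}.$$

Neither the projection nor the damping therefore changes the stack. Since $\zeta=0$, the masking noise cancels $r_j$ exactly. We check that the other two terms of (7) lie in $V_i^h$.

Write $L_j=\sum_{i'}L^{(i')}$ with $L^{(i')}\in V_{i'}^h\otimes V_{i'}^h$. The vector $P\hat u_j$ is orthogonal to $V_{i'}^h$ for $i'\ne i$. Hence $L_jP\hat u_j=L^{(i)}P\hat u_j\in V_i^h$.

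If $i>n$, the second term of (7) vanishes by (9). If $i=0$, let $\iota$ be an index belonging to a device $i'>n$. The matrix $PL^{(i')}$ is obtained by projecting the columns of $L_j$ onto $PV_{i'}^h$, so its norm is at most $C_0$. By (9),

$$\|L_jE\|_\iota\le\|PL^{(i')}E\|\le C_0\lambda.$$

Thus $\mathcal T$ deletes every tensor containing an index of another group. This leaves $\mathcal T(L_jE)\in V_0^h$. ∎

**Lemma 4.** *Suppose that a span run on a good sequence outputs $u_T\ne0$.*

*(a) If $k\ge1$, $\delta_s\ge\delta_c$ and (8) holds, then $R\ge cT\min\{I/k,\ \delta_s^2/B_n\}$.*

*(b) If $k=0$, then $R\ge cT(1+\delta_c^2/B)$ and $R\ge cT\min\{I,\delta_c^2/b_1\}$. The first bound also holds if all blocks are placed on the server side.*

*Proof.* (a) Let $j$ be a coupled level of a clean stage. Before round $t_{j+1}$, all later blocks vanish, so the server noise at level $j$ is not damped. The stochastic gradient in block $v_j$ is

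$$\gamma_jv_j-\gamma_ja_j(\hat u_j\otimes\hat u_j+\delta_sse'_\iota).$$

Every server query in round $t_{j+1}$ therefore has the form

$$v_j=\sum_l\alpha_l\big(\hat u^{(l)}\otimes\hat u^{(l)}+\delta_ss_le'_{\iota_l}\big).$$

Here $l$ ranges over the samples of rounds $t_j,\dots,t_{j+1}-1$, and $u^{(l)}$ is the level-$j$ client block queried for sample $l$. The indices are distinct, so $\|v_j\|\ge\delta_s\|\alpha\|$.

Some query of round $t_{j+1}$ has $\pi_j>0$. For this query,

$$2a_j\langle v_j,\hat u_j\otimes\hat u_j\rangle>1+\|v_j\|^2\ge2\delta_s\|\alpha\|.$$

Since $a_j\le6$, Cauchy–Schwarz gives

$$\sum_l\langle\hat u^{(l)},\hat u_j\rangle^4>\delta_s^2/36.$$

The querying group contributes at most $B_n(t_{j+1}-t_j)$ to this sum. For a sample of another group, Lemma 3 gives

$$\langle\hat u^{(l)},\hat u_j\rangle=\langle\hat u^{(l)},E\rangle\langle E,\hat u_j\rangle.$$

At least one of the two groups is not group 0, so (9) bounds this in absolute value by $\min\{1,\lambda\}$. Other groups thus contribute at most $BI\lambda^2\le\delta_s^2/81$ in total. It follows that $t_{j+1}-t_j\ge\delta_s^2/(72B_n)$.

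A clean stage has $k$ coupled levels. Counting the first $S-1$ stages gives

$$S-1\le\frac{5R}{I}+\frac{72B_nR}{k\delta_s^2}.$$

Since $S-1\ge T/(6k)$, part (a) follows.

(b) Every level is now a source and a stage. Let $j<T$. In round $t_{j+1}$, a query has $u_j=\sum_l\alpha_l(e_0+\delta_cs_le_{\iota_l})$, summed over the $n'$ samples of the window that are available to it. Then $\|u_j^+\|\le\sqrt{n'}\|\alpha\|$ and $\|u_j^-\|\ge\delta_c\|\alpha\|$. So $z(u_j)>1$ requires $n'>\delta_c^2$.

Every window therefore has at least $\max\{1,\delta_c^2/B\}$ rounds, even if all earlier gradients are available. A clean window has at least $\delta_c^2/b_1$ rounds. Count the stages as in (a). ∎

### D. Extension to All Protocols

We hide $\Phi$ in a random subspace of much larger dimension. Let $U_c,U_s$ be independent matrices with $D$ rows and IID $\mathcal N(0,1/D)$ entries. They have one column for each client-side and server-side coordinate of $\Phi$, respectively. Call them *regular* if all singular values lie in $[1/2,2]$. This has probability $1-o(1)$ as $D\to\infty$.

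Put $\eta=10^{-3}$ and $\rho(x)=x/\sqrt{1+\|x\|^2/r_0^2}$, where $r_0$ is a large absolute multiple of $T$. Define

$$F(x,y)=\Phi\big(U_c^\top\rho(x),U_s^\top\rho(y)\big)+\eta\varphi(x)+\eta\varphi(y).$$

With $\rho'$ denoting the Jacobian, the client-side oracle returns

$$\rho'(x)Y+\eta\nabla\varphi(x),\qquad Y=U_cG_c+\delta_cZ/\sqrt D,$$

where $Z$ is a fresh standard Gaussian vector. The server-side oracle is defined in the same way, using $U_s,G_s,\delta_s$ and an independent $Z$. A side that carries no blocks is omitted from $F$ and receives zero.

For regular matrices, $F$ is $C_2$-smooth, has gap at most $C_2T$, and has oracle variances at most $C_2\delta_c^2$ and $C_2\delta_s^2$, for an absolute $C_2$. Indeed, $\|\nabla\Phi\|\le C\sqrt T$, while $\rho'$ has operator norm at most 1 and is $(C/r_0)$-Lipschitz. Also,

$$\big\|(U_c^\top\rho(x))_T\big\|<1\quad\Longrightarrow\quad\|\nabla F(x,y)\|\ge\eta/4.\tag{10}$$

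To see this, first let $\|x\|,\|y\|\le r_0$. The singular values of $\rho'$ are then at least $2^{-3/2}$, and Lemma 2(c) gives $\|\nabla F\|\ge2^{-3/2}/160-\sqrt2\eta\ge\eta$. If $\|x\|>r_0$, then $\rho'(x)x=\rho(x)/(1+\|x\|^2/r_0^2)$. Lemma 2(a) now gives

$$\langle\nabla_xF,x\rangle\ge-CT+\eta\|x\|/2\ge\eta\|x\|/4.$$

The case $\|y\|>r_0$ is the same. If the chain with $k=0$ is placed on the server side, we exchange the roles of the two sides.

**Lemma 5.** *Suppose that every $R$-round span run on every good sequence outputs $u_T=0$. Then, for every $R$-round protocol and all large $D$, there are regular $U_c,U_s$ for which $\|\nabla F(\hat w)\|\ge\eta/4$ with probability at least $1/2$.*

*Proof.* All parameters other than $D$ are fixed. By induction on the rounds, each query is a function of the coins, the messages, and the vectors $Y$ underlying the gradients that its party has seen. The same holds for the output.

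*Step 1: rounding.* In the definition of $Y$, replace $G$ by its rounding $\bar G$ to a grid of mesh $1/D$. For regular matrices, this shifts each conditional mean by $O(1/D)$, while the noise has variance of order $1/D$ per coordinate. By the chain rule, the Kullback–Leibler divergence between the two experiments is $O(1/D)$. Their total variation distance is therefore $o(1)$, and we may work with the rounded experiment.

A *transcript* lists all vectors $\bar G$ and all messages. Since $G$ is bounded, there are only $e^{o(D)}$ transcripts.

*Step 2: a fixed transcript.* Fix the coins and an arbitrary transcript. Form the vectors $Y$ from its entries $\bar G$, and apply the protocol's decision rules to these vectors and its messages. This defines virtual queries, which equal the actual ones whenever that transcript occurs. We do not condition on its occurrence.

Consider a virtual client-side query $x$. Let $\mathbf G$ be the fixed matrix whose columns are the vectors $\bar G_c$ of the samples available to it. Let $\mathbf Y=U_c\mathbf G+\delta_c\mathbf Z/\sqrt D$ collect the corresponding observations. Gaussian conditioning gives

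$$U_c^\top=\mathbf G(\mathbf G^\top\mathbf G+\delta_c^2\,\mathrm{Id})^{-1}\mathbf Y^\top+\mathbf W^\top,$$

where $\mathbf W$ is independent of $\mathbf Y$ and of all virtual server-side observations. Its rows are independent centered Gaussians with covariance at most $\mathrm{Id}/D$.

In particular, $\mathbf W$ is independent of $x$. Since $\|\rho(x)\|\le r_0$, every fixed $\theta>0$ satisfies

$$\Pr\big(\|\mathbf W^\top\rho(x)\|>\theta/2\big)\le e^{-\Omega(D)}.$$

The same argument applies to server queries and to both sides of the output.

*Step 3: all transcripts.* Take a union bound over the transcripts. With probability $1-o(1)$, none of these deviations occurs, the matrices are regular, and all $\|Z\|\le2\sqrt D$.

On this event, the actual points $(U_c^\top\rho(x),U_s^\top\rho(y))$ satisfy every span condition for the oracle $G$ up to error $\theta$. The points have norm at most $4r_0$. The coefficient vectors have norm at most $r_0\|\mathbf Y\|/\delta_c^2$, and similarly on the server side. These quantities are bounded independently of $D$ and $\theta$.

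*Step 4: compactness.* For some $\theta>0$, every approximate run with these bounds on a good sequence has $\|u_T\|<1$ at its output. Otherwise, take counterexamples with $\theta\to0$. There are finitely many good sequences, so we can pass to a subsequence with fixed samples and with convergent points and coefficients. By continuity of $G$, the limit is an exact span run with $\|u_T\|\ge1$. This contradicts the hypothesis.

Choose this $\theta$. By (10), with probability at least $5/8-o(1)$, the matrices are regular and $\|\nabla F(\hat w)\|\ge\eta/4$. Averaging over the matrices proves the lemma. ∎

**Theorem 2.** *Let $\sigma_c>0$ and $\beta\Delta/\varepsilon\ge C(\Lambda_2+\ell)$. In the model of Section III, under Assumptions 1 and 2,*

$$R^*\ge c\,\frac{\beta\Delta}{\varepsilon}\min_{1\le n\le N}\Big[1+\frac{\sigma^2}{B_n\varepsilon}+\frac I{\Lambda_n+\ell}\Big].\tag{11}$$

*If $\sigma_c>0$, $\sigma_c\ge\sigma_s$ and $\beta\Delta\ge C\varepsilon$, then losses that do not depend on $v$ already force*

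$$R^*\ge c\,\frac{\beta\Delta}{\varepsilon}\Big[1+\frac{\sigma^2}{B\varepsilon}+\min\Big\{I,\frac{\sigma^2}{b_1\varepsilon}\Big\}\Big].\tag{12}$$

*Proof.* Put $\omega=8\sqrt\varepsilon/\eta$ and

$$f(w)=\frac{C_2\omega^2}{\beta}F\Big(\frac{\beta w}{C_2\omega}\Big),\qquad\delta_c=\frac{\sigma_c}{\omega\sqrt{C_2}},\qquad\delta_s=\frac{\sigma_s}{\omega\sqrt{C_2}},$$

and scale the oracle accordingly. Assumptions 1 and 2 hold if $T\le T_0:=\beta\Delta/(C_2\omega)^2$. For each $k$ used below, take $S=\lfloor T_0/(2k+1)\rfloor$. The hypotheses ensure $S\ge2$, so $T\ge T_0/2$.

The conclusion of Lemma 5 would give $\mathbb E\|\nabla f(\hat w)\|^2\ge\frac12(\omega\eta/4)^2=2\varepsilon$. So if an $R$-round protocol succeeds, some span run on a good sequence outputs $u_T\ne0$. Lemma 4 then applies to $R$.

If $\sigma_c\ge\sigma_s$, Lemma 4(b) gives (12). This implies (11), as one sees by taking $n=1$ or $n=N$.

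Now let $\sigma_s>\sigma_c$. Placing the chain with $k=0$ on the server side, with $\delta_s$ in place of $\delta_c$, gives

$$R^*\ge cT_0\Big(1+\frac{\sigma^2}{B\varepsilon}\Big).\tag{13}$$

For $n<N$, the parameter $\nu$ in (8) is an absolute multiple of $Ib_{n+1}\varepsilon/\sigma_c^2$, and $1/\lambda\le3C_0BI\sqrt{k\nu}$. Hence (8) holds with $k=\lceil C(\Lambda_{n+1}+\ell)\rceil$. Lemma 4(a) gives

$$R^*\ge cT_0\min\Big\{\frac{\sigma^2}{B_n\varepsilon},\ \frac I{\Lambda_{n+1}+\ell}\Big\}.\tag{14}$$

Let $n$ be the largest index with $I/(\Lambda_n+\ell)\le\sigma^2/(B_n\varepsilon)$. It exists because $\Lambda_1=\infty$. The minimum in (11) is at most $1+2\sigma^2/(B_n\varepsilon)$. If $n<N$, it is also at most $1+2I/(\Lambda_{n+1}+\ell)$. Thus (13) and (14) imply (11). ∎

**Remark.** The hard instance has a cut whose width is independent of $D$. The device computes the activation $U_c^\top\rho(x)$ and backpropagates $G_c$. Step 1 uses only the length of the messages, so publishing these vectors with $O(\log D)$ bits per entry does not affect the bound. The instance also has second moments $O(\beta\Delta+\sigma^2)$, so the bound survives a second-moment assumption of that size.

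## VII. Performance Comparison

Corollary 1 and Theorem 2 prove (2). Its two sides differ by a factor $O(1+\ell/\Lambda_N)$. They match up to constants whenever $Ib_N\varepsilon/\sigma_c^2\ge\log(4BI)$.

Let $R_{\mathrm{FL}}$ be the minimax number of rounds when the whole model is on the client side, with the same total variance, BSs and interval. Corollary 1 with $n\in\{1,N\}$ shows that the right side of (12) is the exact order of $R_{\mathrm{FL}}$.

**Corollary 2.** *Assume the hypotheses of (11), and put $\Gamma=\log(2+\sigma^2/\sigma_c^2)$. Then*

$$R_{\mathrm{FL}}/R^*\le C(\Gamma+\ell).$$

*If all BSs equal $b$, $\sigma^2=Ib\varepsilon$ and $\min\{I,N\}\ge\Gamma$, then $R_{\mathrm{FL}}/R^*\ge c\Gamma$.*

*Proof.* Let $x=\max\{1,Ib_1\varepsilon/\sigma^2\}$. For $n\ge2$, we have $\Lambda_n\le\log(2+x\sigma^2/\sigma_c^2)\le x\Gamma$. Therefore

$$\frac I{\Lambda_n+\ell}\ge\frac{\min\{I,\sigma^2/(b_1\varepsilon)\}}{\Gamma+\ell}.$$

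For $n=1$, the bracket in (11) is at least half the bracket in (12). This proves the first claim.

In the setting of the second claim, $\Lambda_N=\Gamma$. Corollary 1 gives $R^*\le C\beta\Delta I/(\varepsilon\Gamma)$, while (12) gives $R_{\mathrm{FL}}\ge c\beta\Delta I/\varepsilon$. ∎

**Insight 2.** The two variances cannot be divided by separate batch sizes. Take $b_i=1$, $I=N$, $\sigma_s^2=N\varepsilon$ and $\beta\Delta/\varepsilon\ge C\log N$. If $\sigma_c=0$, then $O(\beta\Delta/\varepsilon)$ rounds suffice. The hope described in Section I predicts the same for $\sigma_c^2=\varepsilon$, but (2) gives

$$R^*=\Theta\Big(\frac{\beta\Delta}{\varepsilon}\cdot\frac N{\log N}\Big).$$

The order is unchanged for $\sigma_c^2=\varepsilon/N^{100}$.

**Insight 3.** BS and MS interact through the ratio $b_n/\sigma_c^2$. Adding a weak device increases the pooled batch $B_n$, but can shorten the time for which the copies stay close. For fixed total variance, the cut enters (2) only through the logarithm $\Lambda_n$.

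## VIII. Conclusions

We have determined the dimension-free round complexity of smooth nonconvex SFL with IID data and unequal BSs, up to a doubly logarithmic term, when $\sigma_c>0$ and $\beta\Delta/\varepsilon\ge C(\Lambda_2+\ell)$. In this regime, training the server side on the concatenated batch saves at most a logarithmic factor over FL.

We do not know whether the term $\ell$ can be removed. The construction needs very large dimension and concerns first-order oracles with fresh samples, so it does not exclude larger gains in low dimension or with sample reuse. The lower bound also applies when non-IID data are allowed, but the matching upper bound is proved only for IID data.
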